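# Symmetry Breaking in Equilibrium for All Preferences Takes Logarithmic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Obedient nodes can color a bounded-degree network, or compute a maximal independent set (MIS), in $O(\log^* n)$ rounds. Collet, Fraigniaud and Penna proved that selfish nodes have equilibria for such locally checkable labeling (LCL) tasks, and asked how fast equilibria can be. We study this question for *robust* algorithms, which are Nash equilibria whatever preferences the nodes have among correct outputs. In our model, nodes know the identities, degrees and ports of their neighbors, and may lie in every message. They see the true outputs around them once, at the end, and may then veto the result.

We show that the output of a robust algorithm on a tree is a Markov random field. We deduce that, for every LCL task with no constant solution on oriented rings, robust algorithms need $\Omega(\log n)$ rounds, and deterministic ones need $n^{\Omega(1)}$ rounds, already on paths. Conversely, $O(\log n)$ rounds suffice with high probability on all bounded-degree networks for coloring with a large enough constant palette. They also suffice for MIS, maximal matching and $(\Delta+1)$-coloring if outputs carry $O(1)$ auxiliary bits. On trees, if each node cares only about the outputs within distance $r$, these same tasks have complexity $\Theta(\log^* n+\min\{r,\log n\})$.

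## 1 Introduction

### 1.1 Context and Objective

In the LOCAL model, coloring, MIS and maximal matching take $\Theta(\log^* n)$ rounds on networks of bounded degree [5, 13, 14]. The algorithms achieving this bound rely on nodes relaying information faithfully. A node with a stake in the result may not do so. For instance, a node whose traffic will be routed over the MIS may tell different stories to different neighbors in order to shape it.

Collet, Fraigniaud and Penna [6] formalized LCL tasks [15] as games. In their games, nodes repeatedly propose values and reliably observe the proposals around them. They proved that, for every greedily constructible task and every preference function, a symmetric trembling-hand perfect equilibrium exists. They left open the round complexity of equilibria, and asked for a notion of equilibrium that characterizes efficient algorithms.

Their equilibrium depends on the preferences, which the designer of an algorithm rarely knows. In rational leader election, one customarily asks instead for a single algorithm that is an equilibrium for *all* preferences, provided no node prefers a failure to a correct output [1, 2]. We call such an algorithm *robust*, and we let the nodes control their messages as well as their coins.

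**The locality of robust algorithms:** Which output distributions can a robust algorithm produce? How many rounds does it need to break symmetry? Does the answer depend on how far the interests of a node extend?

### 1.2 Our Results

Section 2 gives the formal definitions. Informally, a language is *symmetry-breaking* if no constant labeling solves it on long oriented rings. Coloring with any constant number of colors, MIS and maximal matching are examples. An algorithm is *$(r,\epsilon)$-robust* if no node can gain more than $\epsilon$ by deviating, for any preference with values in $[0,1]$ over the outputs within distance $r$. Our main result is the following.

**Theorem 1.** *For every symmetry-breaking LCL language, there is $c>0$ with the following property. Let $0\le\epsilon\le 1/2$. If an algorithm is $(r,\epsilon)$-robust on all paths, and runs on them in $T\ge1$ rounds with error $\epsilon$, then*
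$$T\ \ge\ c\cdot\min\{\,r,\ \log(1/\epsilon),\ n^{c}\,\}.$$
*In particular, robust algorithms with error $1/n$ need $\Omega(\log n)$ rounds, and deterministic robust algorithms need $n^{\Omega(1)}$ rounds.*

The theorem allows messages of any size, and identities that cannot be misrepresented to a neighbor. It rests on a quantitative form of the following structural fact.

**Lemma 1.** *On a tree, the output of a robust algorithm is a Markov random field: given the values in the ball of any node $v$, the outputs in the different branches at $v$ are independent.*

The logarithmic bound is attained on all networks of maximum degree $\Delta$. Let $K_0=(16\Delta+1)^\Delta$. Call a language *color-reducible* if it can be solved in $O(1)$ rounds using only ports and a proper coloring. This holds for MIS, maximal matching and $(\Delta+1)$-coloring. A *refinement* of a language appends $O(1)$ auxiliary bits to each output.

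**Theorem 2.** *Let $\mathcal L$ be $K$-coloring for a constant $K\ge K_0$, or a suitable refinement of any given color-reducible language. Then $\mathcal L$ has a robust algorithm that runs in $O(\log n)$ rounds with error $1/n$ on all networks of maximum degree $\Delta$.*

The preferences in [6] have constant range. On trees, such preferences cost nothing asymptotically, and the term $r$ in Theorem 1 is tight.

**Theorem 3.** *On trees of maximum degree $\Delta$, the languages of Theorem 2 have $(r,0)$-robust algorithms that always succeed in $O(r+\log^* n)$ rounds. Hence the optimal running time on trees of an $(r,0)$-robust algorithm with error $1/n$ is*
$$\Theta(\log^* n+\min\{r,\log n\}).$$

Finally, we determine the effect of a growing palette for *comparison-based* algorithms, whose only use of the given identities is to compare them.

**Theorem 4.** *Let $K_0\le K\le n$. On networks of maximum degree $\Delta$, the optimal running time of a robust comparison-based $K$-coloring algorithm with error $1/n$ is $\Theta(\log n/\log K)$.*

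The lower bounds concern algorithms that do not depend on the preferences. They allow preferences over everything that a node outputs, auxiliary bits included. They also assume that only the final values are reliably observed, so they do not bound the equilibria of [6]. The upper bounds are Nash equilibria supported by vetoes, as in [2, 3]. We do not claim that they are trembling-hand perfect.

### 1.3 Additional Related Work

Afek, Rafaeli and Sulamy [3] prove impossibility results for coloring when agents can invent identities and know nothing about the size of the network. Hirvonen and Ranjbaran [9] study local mechanisms with payments. They break ties in $O(\log n)$ rounds using pairwise coin flips, and ask whether truthfulness can have a cost in locality. Theorem 1 answers the analogous question for robust algorithms. Salevemula and Pai [18] give $O(\log n)$-round MIS algorithms, for bounded degrees or with cryptography, when all nodes wish to join the MIS. Hirvonen et al. [10] transfer LOCAL lower bounds to best-response dynamics. None of these works derives a round lower bound for all algorithms from the incentive to lie.

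We borrow several ideas. Schramm proved that no stationary finitely dependent coloring of $\mathbb Z$ is a function of a finite Markov chain (see [11]). This is the obstruction behind our lower bounds, which need quantitative and non-stationary versions of it. Lemma 2 is the standard parallel repetition argument for interactive proofs [8]. Our algorithms use jointly controlled lotteries [4], coalescing random maps [17], an edge decomposition in the style of [16], and local certification [12].

## 2 LCL Games with Communication

### 2.1 Networks and languages

Fix $\Delta\ge2$. A *network* is a connected graph with at least two nodes, degrees at most $\Delta$, and distinct identities in $\{1,\dots,n\}$. Each node $v$ numbers its edges by ports $1,\dots,\deg(v)$. A node initially knows $n$, its identity and its degree. For each incident edge, it also knows the identity, degree and port of the other endpoint. Asymptotic notation hides constants depending on $\Delta$ and, except in Theorem 4, on the language.

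An *LCL language* consists of a finite alphabet $A$ with $|A|\ge 2$, a radius $t\ge1$, and a set of *good* balls of radius $t$. These balls carry ports and values from $A$, but no identities. We write $\mathrm{ball}(v)$ for the ball of radius $t$ around $v$. A labeling is correct if all its balls are good.

A path is *oriented* if every inner node reaches its left neighbor through port 1. A *window* is a word of $A^{2t+1}$, viewed as a ball made of inner nodes of an oriented path. A language is *symmetry-breaking* if no constant window is good.

A language is *color-reducible* if, for every $K$, some deterministic algorithm solves it in constantly many rounds using only the ports and a proper $K$-coloring. For MIS, maximal matching and $(\Delta+1)$-coloring, it suffices to process the color classes one after another. A *refinement* of a language over $A$ is a language over $A\times A'$, with $A'$ finite, whose good balls project to good balls.

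### 2.2 The game

The game lasts $H$ synchronous rounds, where $H$ is called the *horizon*. In each round, all nodes simultaneously send one message over each incident edge. Messages come from a finite set. This set and $H$ may depend arbitrarily on $n$.

During the game, each node privately and irrevocably *decides* a value in $A$. After round $H$, each node is shown the true values in its ball, and accepts or rejects. The run *succeeds* if all nodes have decided, the labeling is correct, and all nodes accept.

Let $t\le r\le\infty$. A *preference of range $r$* for a node $v$ is a function from the labelings of the nodes within distance $r$ of $v$ to $[0,1]$. The payoff of $v$ is the value of this function if the run succeeds, and $0$ otherwise. We omit the discount factor of [6], since at a fixed horizon it scales all payoffs equally.

An *algorithm* specifies $H$, the message set, and one randomized strategy for all nodes. This strategy never accepts a ball that is not good. A deviating node may use any strategy.

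**Definition 1.** An algorithm is *$(r,\epsilon)$-robust* on a network if, for every node and every preference of range $r$, no unilateral deviation raises the expected payoff of that node by more than $\epsilon$. It is *robust* if it always succeeds and is $(\infty,0)$-robust. For $T\geq 1$, it *runs in $T$ rounds with error $\epsilon$* if, with probability at least $1-\epsilon$, the run succeeds and all nodes decide by round $T$.

One could instead pay $v$ whenever its ball is good and all nodes within distance $r$ accept, which is closer to [6]. Our results hold under that convention as well. An algorithm with error $\epsilon$ that is $(r,\epsilon)$-robust in that sense is $(r,2\epsilon)$-robust in ours, and our upper bounds use only the vetoes of the deviator's neighbors.

## 3 The Nature of Robust Algorithms

Fix an algorithm, a tree $G$ and a node $v$. For a neighbor $u$ of $v$, the *side* of $u$ is the component of $G-v$ containing $u$. The execution of a side is determined by the coins of its nodes and the messages it receives from $v$.

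**Lemma 2.** *For each neighbor $u$ of $v$, let $E_u$ be an event determined by the coins of the side of $u$ and the messages on the edge $uv$. Let $\alpha_u$ be the maximum of $\Pr[E_u]$ over the strategies of $v$. Then the maximum of $\Pr[\bigcap_u E_u]$ is $\prod_u\alpha_u$.*

**Proof.** Let $\tau$ be a partial transcript of the edge $uv$. Let $V_u(\tau)$ be the largest probability of $E_u$ that $v$ can obtain by continuing from $\tau$, when the coins of the side are conditioned to be consistent with $\tau$. Its initial value is $\alpha_u$.

Fix a strategy of $v$, and condition on the coins of $v$ and on all its transcripts up to some round. The coins of the different sides remain independent, and the next messages of $v$ are determined. So the next values of the $V_u$ are independent, and each has expectation at most its current value. Thus $\prod_uV_u$ is a supermartingale. Its final value is the conditional probability of $\bigcap_uE_u$, which proves the upper bound.

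The bound is attained by playing an optimal strategy on each edge separately. ∎

A *target* for $v$ is a partial labeling $y$ whose domain contains $\mathrm{ball}(v)$ and lies within distance $r$ of $v$, and which makes $\mathrm{ball}(v)$ good. Let $E_u(y)$ be the following event:

- all nodes in the side of $u$ decide, in agreement with $y$; and
- all of them would accept if the values shown to them from outside the side were those of $y$.

This is well defined, because everything they see outside their side lies in $\mathrm{ball}(v)$. The *power* $\alpha_u(y)$ is the maximum probability of $E_u(y)$. It depends only on the side of $u$, with its initial knowledge, and on the values of $y$ in that side and in $\mathrm{ball}(v)$.

**Lemma 3.** *Suppose that the algorithm is $(r,\epsilon)$-robust on $G$, and that all nodes follow it. For every target $y$,*
$$\prod_u\alpha_u(y)-\epsilon\ \le\ \Pr[\text{the run succeeds and agrees with }y]\ \le\ \prod_u\alpha_u(y).$$

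**Proof.** A successful run that agrees with $y$ realizes every $E_u(y)$, so Lemma 2 gives the upper bound.

For the lower bound, let the preference of $v$ be the indicator of agreement with $y$. Let $v$ maximize the probability of $\bigcap_uE_u(y)$, decide $y(v)$, and accept. When all these events occur, the run succeeds and agrees with $y$. This deviation earns at least $\prod_u\alpha_u(y)$, while following the algorithm earns the probability in the statement. ∎

**Proof of Lemma 1.** Apply Lemma 3 with $\epsilon=0$ to complete labelings $y$. Once the values in $\mathrm{ball}(v)$ are fixed, the probability of $y$ is a product with one factor for each side. ∎

## 4 The Cost of Robustness

On a path, Lemma 3 expresses the joint law of two windows as a product of transfer matrices. We show that each matrix depends on only two identities, so that the identities can be chosen to make all the matrices similar. In a fast algorithm, distant windows are nearly independent, so the product is close to rank one. We first show that this conflicts with the matrices having trace zero.

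### 4.1 Products of matrices with trace zero

We write $\sigma_2(W)$ for the second singular value of $W$. It is the distance, in operator norm, from $W$ to the matrices of rank at most one.

**Lemma 4.** *For every $d\ge1$, there are constants $\gamma,\Gamma>0$ and a finite partition of the trace-zero matrices in $[0,1]^{d\times d}$ with the following property. Every product $W$ of $m\ge1$ matrices from one class satisfies $\|W\|\le\Gamma2^{-m}$ or $\sigma_2(W)\ge\gamma^m$.*

**Proof.** By compactness, it suffices to find a suitable neighborhood and suitable constants for each trace-zero matrix $\Psi$. Write $\mathbb R^d=E\oplus F$, where both subspaces are invariant, $\Psi$ is invertible on $E$, and $\Psi$ is nilpotent on $F$. Since the trace is zero, $\dim E\ne1$. Recall that a nilpotent map has arbitrarily small operator norm for a suitable choice of norm.

If $\dim E=0$, choose a norm for which $\|\Psi\|\le1/4$. All nearby matrices have norm at most $1/2$, which gives the first alternative.

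If $\dim E\ge2$, choose a norm on $E$ and $\mu>0$ with $\|\Psi x\|\ge\mu\|x\|$ on $E$. Choose a norm on $F$ with $\|\Psi y\|\le\mu\|y\|/4$. Set $\|(x,y)\|=\max\{\|x\|,\|y\|\}$ on $E\oplus F$. If $\|\Psi'-\Psi\|<\mu/4$ and $\|y\|\le\|x\|$, then $(x',y')=\Psi'(x,y)$ satisfies
$$\|x'\|\ge\tfrac{3\mu}{4}\|x\|\qquad\text{and}\qquad\|y'\|\le\tfrac{\mu}{2}\|x\|\le\|x'\|.$$
By induction, every product $W$ of $m$ such matrices satisfies $\|Wx\|\ge(3\mu/4)^m\|x\|$ on $E$. Since $\dim E\ge2$ and all norms are equivalent, the second alternative holds. ∎

We also use the pigeonhole argument behind the Erdős–Szekeres theorem [7].

**Fact 1.** *If the pairs of a set of more than $m^q$ integers are colored with $q$ colors, there is a sequence $i_0<\dots<i_m$ whose consecutive pairs all have the same color.*

Indeed, record for each integer and each color the length of the longest increasing path of that color ending there. Distinct integers receive distinct vectors, so these vectors cannot all lie in $\{0,\dots,m-1\}^q$.

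### 4.2 Proof of Theorem 1

We may assume $\epsilon>0$, since the hypotheses for $\epsilon=0$ imply those for every positive $\epsilon$. Let $N=|A|^{2t+1}$, and let
$$m=\max\{m_0,\ 2(T+t)+1\},$$
where $m_0$ is a constant fixed at the end. Then $m=O(T)$. If $m+t>r$, the theorem holds. So assume $m+t\le r$.

**Contexts.** We consider oriented paths whose identities increase from left to right. For an identity $i\in\{t+2,\dots,n-t-1\}$, a *left context* $L$ is an increasing sequence of at least $t+1$ smaller identities. A *right context* $R$ is defined in the same way with larger identities. Any two such contexts form a path $LiR$. Let $Y_i$ be the window decided around node $i$. In this proof, every event concerning windows implicitly includes the success of the run.

For the target $Y_i=z$, let $\alpha_{Li}(z)$ and $\beta_{iR}(z)$ be the powers of node $i$ over its left and right sides. The first does not depend on $R$, since the left side initially knows nothing of $R$. Likewise, the second does not depend on $L$. We write $\beta_{iR}(z,z')$ for the right power when the target also requires the next window to be $z'$. Powers are set to $0$ if the window at $i$ is not good, or if the required windows disagree on their overlap.

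Define
$$f_i(z)=\max_L\alpha_{Li}(z),\qquad g_i(z)=\max_R\beta_{iR}(z),$$
and fix contexts $L(i,z)$ and $R(i,z)$ attaining these maxima. By Lemma 3, $\Pr[Y_i=z]\le f_i(z)g_i(z)$ in every path $LiR$.

**Discarding rare windows.** Put $\theta_h=\epsilon^{4^{-h}}$. For each $i$, one of the intervals $[\theta_{h-1},\theta_h)$ with $1\le h\le N+1$ contains none of the $N$ numbers $f_i(z)g_i(z)$. By the pigeonhole principle, there are a set $I$ of at least $(n-2t-2)/((N+1)2^N)$ identities, a threshold $\theta=\theta_h$, and a set $C$ of windows such that, for all $i\in I$,
$$f_i(z)g_i(z)\ge\theta\quad(z\in C),\qquad f_i(z)g_i(z)<\theta^4\quad(z\notin C).$$
In particular, $f_i(z)\ge\theta$ and $g_i(z)\ge\theta$ on $C$. Moreover,
$$\epsilon\le\theta^4\qquad\text{and}\qquad\log(1/\theta)\ge4^{-(N+1)}\log(1/\epsilon).$$
If $N^{m+3}\theta>1/12$, then $m=\Omega(\log(1/\epsilon))$ and we are done. So assume
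$$N^{m+3}\theta\le1/12.\tag{1}$$
Then $C$ is nonempty, because some window has probability at least $1/(2N)$.

**Transfer matrices.** For $i<j$ in $I$, and $z,z'\in C$, let
$$\Psi_{ij}(z,z')=\frac{\beta_{i\,j\,R(j,z')}(z,z')}{g_j(z')}.$$
The event in the numerator implies the event in the denominator, and nodes $i$ and $j$ together act as one strategy against the side $R(j,z')$. Hence all entries lie in $[0,1]$. Two equal consecutive windows are constant, and so are not good. Hence $\Psi_{ij}$ has zero diagonal.

Color each pair $i<j$ by the class of $\Psi_{ij}$ in Lemma 4. The number $q$ of colors is bounded in terms of $N$. If $|I|\le m^q$, then $m=\Omega(n^{1/q})$ and we are done. Otherwise, Fact 1 gives $i_0<\dots<i_m$ in $I$ such that
$$W=\Psi_{i_0i_1}\Psi_{i_1i_2}\cdots\Psi_{i_{m-1}i_m}$$
is a product of matrices from one class.

Fix a left context $L$ of $i_0$ and a window $y\in C$. In a path beginning with $Li_0\cdots i_s$, let $F_s(z)$ be the left power of $i_s$ for the target $Y_{i_0}=y$, $Y_{i_s}=z$.

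**Claim 1.** *For every $z\in C$, we have $|F_m(z)-\alpha_{Li_0}(y)W(y,z)|\le3N^{m+1}\theta^3$.*

To prove the claim, let $s<m$ and $z'\in C$. Put $R=R(i_{s+1},z')$, and consider the probability of $\{Y_{i_0}=y,\ Y_{i_{s+1}}=z'\}$ in the path $Li_0\cdots i_{s+1}R$. By Lemma 3 at node $i_{s+1}$, it is within $\epsilon$ of $F_{s+1}(z')\,g_{i_{s+1}}(z')$. By Lemma 3 at node $i_s$, summed over the window $z$ of that node, it is within $N\epsilon$ of
$$\sum_zF_s(z)\,\beta_{i_si_{s+1}R}(z,z').$$
Each term with $z\notin C$ is at most $f_{i_s}(z)g_{i_s}(z)<\theta^4$. Dividing by $g_{i_{s+1}}(z')\ge\theta$ gives
$$\Big|F_{s+1}(z')-\sum_{z\in C}F_s(z)\Psi_{i_si_{s+1}}(z,z')\Big|\le3N\theta^3.$$
Now $F_0$ equals $\alpha_{Li_0}(y)$ at $y$ and vanishes elsewhere, and each step multiplies the previous entrywise error by at most $N$. The claim follows.

**Claim 2.** *Some entry of $W$ is at least $1/(4N^2)$.*

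Take any path $Li_0\cdots i_mR$. Some pair $(y,z)$ satisfies $\Pr[Y_{i_0}=y,\ Y_{i_m}=z]\ge1/(2N^2)$. This exceeds $\theta^4$, so $y,z\in C$. By Lemma 3, $F_m(z)\ge1/(2N^2)$. Claim 1 and (1) then give $W(y,z)\ge1/(4N^2)$.

**Claim 3.** *$\sigma_2(W)\le5N^{m+2}\theta$.*

For $y,z\in C$, consider the path $L(i_0,y)\,i_0\cdots i_m\,R(i_m,z)$. Let $a(y)$ be the probability that the nodes around $i_0$ decide $y$ by round $T$, whether or not the run succeeds. Define $b(z)$ likewise at $i_m$. Since $m>2(T+t)$, these two events are independent, $a(y)$ does not depend on $z$, and $b(z)$ does not depend on $y$.

The probability of $\{Y_{i_0}=y,\ Y_{i_m}=z\}$ is within $\epsilon$ of $a(y)b(z)$. By Lemma 3, it is also within $\epsilon$ of $F_m(z)g_{i_m}(z)$. Claim 1 therefore yields
$$\big|f_{i_0}(y)\,W(y,z)\,g_{i_m}(z)-a(y)b(z)\big|\le3N^{m+1}\theta^3+2\epsilon\le5N^{m+1}\theta^3.$$
Dividing by $f_{i_0}(y)g_{i_m}(z)\ge\theta^2$ shows that $W$ is entrywise within $5N^{m+1}\theta$ of a matrix of rank at most one. This proves the claim.

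To conclude, take $\gamma$ and $\Gamma$ valid in Lemma 4 for all $d\le N$, and choose $m_0$ with $\Gamma2^{-m_0}<1/(4N^2)$. Claim 2 excludes the first alternative of that lemma. Hence $\gamma^m\le5N^{m+2}\theta$, and so $m=\Omega(\log(1/\theta))=\Omega(\log(1/\epsilon))$. ∎

## 5 Existence of Fast Robust Algorithms

### 5.1 A generic algorithm

Orient each edge towards its endpoint of larger identity. The *kind* of an edge is the pair formed by its port at the tail and its port at the head. A node has at most one incoming and one outgoing edge of each kind, and the orientation is acyclic. So the edges of one kind form disjoint directed paths, which we call *strands*.

In a *lottery* on an edge, both endpoints simultaneously send a uniform element of a finite cyclic group, and the outcome is the sum. If at most one node deviates, the outcomes of all lotteries in a round are uniform, mutually independent, and independent of the past. For an edge incident to the deviator, all data will refer to the records of the other endpoint. Ill-formed messages are replaced by defaults.

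**Algorithm 1** (with a parameter $k\ge8$).

1. The endpoints of each edge $e$ generate a seed $s_e\in[k]$ and a map $\varphi_e:[k]\to[k]$ without fixed points. Sections 5.2 and 5.3 specify how.
2. Each node computes a *shade* for each of its strands, and sends it to its successor on that strand. The first node of a strand takes the seed of the first edge. The head of an edge $e$ takes the image under $\varphi_e$ of the shade of the tail. To save time, the tail of $e$ first forwards the map $\varphi_{e'}$ of the preceding edge. If $\varphi_e\circ\varphi_{e'}$ is constant, we call $e$ a *reset*, and its head learns its shade at once.
3. The *color* of a node is the list giving, for each port, the direction of the edge, the port at its other end, and the shade of the node on the strand of that edge.
4. For coloring, each node decides its color. For a color-reducible language, the nodes run the constant-time reduction, each waiting for the messages it needs. A node then decides its result, together with its color and its *history*, that is, the messages it sent and received during the reduction.
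5. A node $u$ accepts if its ball is good and the value of each neighbor $w$ passes the following tests.
   - It has one entry for each port of $w$, and entries describing edges of the same kind carry the same shade.
   - Its entry for the edge $e=uw$ has the correct direction and port, and the shades of $u$ and $w$ obey $\varphi_e$.
   - If $w$ is the tail of $e$ and lists no incoming edge of that kind, its shade is $s_e$.
   - Its history and result, if any, form a correct run of the reduction from its color, and agree with the history of $u$ on $e$.

There are at most $(2\Delta k+1)^\Delta$ colors, which is $K_0$ when $k=8$. The coloring is proper: the color of a node determines its shade for each kind present at that node, and the endpoints of an edge have different shades for its kind.

For a color-reducible language, we take $k=8$. The refinement in Theorems 2 and 3 then has the constant-size values of Step 4. A ball is good if the results form a good ball and the color of the center differs from those of its neighbors.

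The seeds and maps determine a labeling $x^*$, obtained by executing Steps 2–4 faithfully. A deviator can block this labeling, but cannot replace it.

**Lemma 5.** *Suppose that only $v$ deviates, and that all its neighbors accept. Then $v$, and every other node that has decided, holds its value in $x^*$.*

**Proof.** Each entry of the color of $v$ is checked by the neighbor at that port. So $v$ displays the true kinds and directions of its edges, and one shade per strand.

We show by induction along each strand that every shade computed by an obedient node, or displayed by $v$, is correct. If the first node is obedient, it takes the seed. If it is $v$, its successor checks the seed.

Now consider the head of an edge $e$. If $v$ is an endpoint of $e$, the other endpoint has decided and has checked that the two shades obey $\varphi_e$. If both endpoints are obedient, the head uses either the shade of the tail, which is correct by induction, or the constant value of $\varphi_e\circ\varphi_{e'}$. In every case its shade is correct.

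Finally, the history displayed by $v$ is a correct run from its correct color, and matches the histories of its neighbors. By induction on the rounds of the reduction, all recorded messages and results are those of $x^*$. ∎

Since preferences are nonnegative, a deviator earns at most its preference for $x^*$. In an obedient run that succeeds, it earns exactly that. We get the following criterion.

**Fact 2.** *Suppose that obedient runs always succeed, and that no node $v$ can change the law of $x^*$ within distance $r$ of $v$. Then Algorithm 1 is $(r,0)$-robust.*

### 5.2 Proof of Theorem 2

In Step 1, each edge draws by lottery a uniform seed and a uniform pair $(a_e,b_e)$ of distinct shades. It sets
$$\varphi_e(s)=\begin{cases}a_e&\text{if }s\ne a_e,\\ b_e&\text{if }s=a_e.\end{cases}$$
No node can change the joint law of these lotteries. With horizon $n+O(1)$, obedient runs always succeed. By Fact 2, the algorithm is robust.

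An edge $e$ following $e'$ is a reset whenever $a_e\notin\{a_{e'},b_{e'}\}$. Given the earlier pairs of the strand, this fails with probability $2/k$. So the probability that some edge is followed by $\ell$ consecutive non-resets is at most $\Delta n(2/k)^\ell$. Shades propagate by one edge per round from the resets and from the first nodes of the strands. Thus, with probability at least $1-1/n$, all nodes decide within
$$O\!\left(1+\frac{\log n}{\log k}\right)\tag{2}$$
rounds. Taking $k=8$ proves the theorem. ∎

The long horizon serves only to make the equilibrium exact. If the horizon is cut to (2), the same argument shows that the algorithm is $(\infty,1/n)$-robust.

### 5.3 Proof of Theorem 3

Independent lotteries leave stretches of logarithmic length without a reset. We remove these stretches by imposing linear relations among distant lotteries. A node can tamper with these relations, but not in a way that changes the law of the outputs within its range.

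Let $\rho$ be $r$ plus the number of rounds of the reduction, if there is one. Within distance $r$ of $v$, the labeling $x^*$ depends only on the shades within distance $\rho$ of $v$.

Take $k=8$, and view shades as binary vectors indexed by $\mathbb Z_3$. Each edge will get an *axis* $z_e\in\mathbb Z_3$ and a vector $y_e$. The shade $\varphi_e(s)$ has coordinate $z_e$ equal to $1-s(z_e)$, and agrees with $y_e$ elsewhere. This map has no fixed point. An edge whose axis differs from that of the preceding edge is a reset.

Step 1 runs separately on each strand, following a fixed timetable. Number the edges of the strand consecutively.

**(a) Proposals.** In $O(\log^* n)$ rounds, compute a maximal set of edges at mutual distance at least 3 [5, 13]. For each edge $e$ in this set, its tail picks an *offset* $j_e\in\{\rho,\rho+1,\rho+2\}$ such that neither $e-j_e$ nor $e+j_e$ is in the set. This is possible because each direction excludes at most one offset. The tail proposes $e$ to its head, with this offset.

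**(b) Filtering.** Each node tells its neighbors on the strand which of its edges are proposed. It cancels an incident proposal, and informs the other endpoint, if it knows of another proposal at distance at most 2. The remaining proposed edges are the *pivots*. In an obedient run, nothing is canceled.

**(c) Circulation.** Each edge draws $\xi_e\in\mathbb Z_3$ by lottery. These values are forwarded in both directions for $\rho+2$ rounds, so that in round $i$ the edge $e$ is crossed by $\xi_{e-i}$ and $\xi_{e+i}$. The two end nodes supply fresh uniform values for indices beyond the strand.

**(d) Axes.** A pivot $e$ sets $z_e=1-\xi_{e-j_e}-\xi_{e+j_e}$, using the two values that crossed it in round $j_e$. Every other edge sets $z_e=\xi_e$.

**(e) Vectors.** Each edge draws $y_e$ and $s_e$ uniformly by lottery.

**Fact 3.** *In an obedient run, any $2\rho+9$ consecutive edges of a strand contain a reset.*

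Indeed, the five middle edges contain a pivot $e$. The edges $e\pm j_e$ lie in the stretch and are not pivots, so $z_{e-j_e}+z_e+z_{e+j_e}=1$. Three equal elements of $\mathbb Z_3$ sum to $0$. Hence two consecutive axes in the stretch differ.

It follows that obedient runs always succeed with horizon $O(r+\log^* n)$.

**Lemma 6.** *Whatever a node $v$ does, the axes of the edges within distance $\rho$ of $v$, on the strands through $v$, are independent and uniform.*

**Proof.** Consider one strand through $v$, and the half of it that lies in one side. Renumber its edges $1,2,\dots$ starting from $v$, and condition on the outcome of (a) and (b).

The pivots of this half are at mutual distance at least 3. Indeed, if $e<e'\le e+2$ are both proposed, then the endpoint of $e$ farther from $v$ is obedient, learns of $e'$, and cancels $e$.

A pivot $e\le\rho$ combines two values. One is $\xi_{e+j_e}$, which reaches it through obedient nodes. Call $e+j_e$ the *source* of $e$. Sources exceed $\rho$. They are distinct, because pivots are at least 3 apart and offsets differ by at most 2.

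The other value was sent by $v$ in round $j_e-e+1\ge1$ of (c). At that moment, $v$ had learned only $\xi_1,\dots,\xi_{j_e-e+1}$ from this half. For any pivots $e,e'$, we have
$$j_e-e+1<e'+j_{e'}.$$
For $e=e'$, this says that $1<2e$. Otherwise it follows from $j_e-j_{e'}\le2$ and $e+e'\ge5$.

So $v$ fixes its contributions to all pivots $e\le\rho$ before learning the value at any of their sources. Condition on the coins of $v$ and on the values $\xi_i$ with $i$ below the least source. The axes of the non-pivot edges $e\le\rho$ are among these values, and are independent and uniform. Under this conditioning, the axes of the pivots $e\le\rho$ are independent and uniform too.

Thus, against one half, every strategy of $v$ yields uniform axes on the first $\rho$ edges, or on all edges if there are fewer. In a tree, each side of $v$ contains exactly one such half. By Lemma 2, every joint assignment of axes has at most its uniform probability. Since probabilities sum to one, equality holds. ∎

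We can now apply Fact 2. In Step 1, the strands that avoid $v$ are unaffected by $v$, and are independent of the strands through $v$.

Condition on all axes. By (e), the shades of $x^*$ on different strands are independent. On each strand they form a Markov chain with uniform marginals, since flipping one coordinate and redrawing the others preserves the uniform law. Hence the law of the shades on an interval depends only on the axes in that interval.

In a tree, a strand through $v$ meets the ball of radius $\rho$ around $v$ in an interval, and Lemma 6 fixes the law of the axes on these intervals. So $v$ cannot change the law of $x^*$ within distance $r$, and the algorithm is $(r,0)$-robust.

For $r>\log n$, use Theorem 2 instead. All the languages concerned include a proper coloring with a constant palette. The matching lower bound therefore follows from Theorem 1 and from the $\Omega(\log^* n)$ bound for obedient nodes [13, 14]. ∎

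## 6 Large Palettes

The constant in Theorem 1 comes from compactness. For comparison-based algorithms, the process along an increasing path is stationary, and an explicit estimate is available.

### 6.1 Chains that rarely stay put cannot mix too fast

**Lemma 7.** *Let $P$ be a stochastic matrix on $N\ge2$ states with stationary law $p$. Let $m\ge1$ and $\eta=(8N)^{-14m}$. The following two inequalities cannot both hold:*
$$\sum_ap(a)P(a,a)\le\eta,\qquad\sum_{a,b}p(a)\,|P^m(a,b)-p(b)|\le\eta.$$

**Proof.** Suppose that they do. Let $\theta=\sqrt\eta$ and $C=\{a:p(a)\ge\theta\}$. For $a,b\in C$, put
$$M(a,b)=\sqrt{p(a)/p(b)}\;P(a,b).$$
By stationarity and the Cauchy–Schwarz inequality, $\|M\|\le1$. The first hypothesis gives $\operatorname{tr}M\le\theta$.

For $a,b\in C$, let $E(a,b)$ be the probability of going from $a$ to $b$ in $m$ steps through some state outside $C$. Stationarity gives $p(a)E(a,b)\le mN\theta$. The second hypothesis gives $E(a,b)\le p(b)+\eta/\theta\le2p(b)$. Multiplying these two bounds, we obtain
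$$\sqrt{p(a)/p(b)}\;E(a,b)\le\sqrt{2mN\theta}.$$
Since $M^m(a,b)=\sqrt{p(a)/p(b)}\,\big(P^m(a,b)-E(a,b)\big)$, it follows that
$$\big|M^m(a,b)-\sqrt{p(a)p(b)}\big|\le\theta+\sqrt{2mN\theta}\le\zeta,\qquad\text{where }\zeta=3\sqrt{mN\theta}.$$
As $9mN^3\le(8N)^{3m}$, we have $N\zeta\le(8N)^{-2m}$. Therefore
$$\sigma_2(M^m)\le(8N)^{-2m}\qquad\text{and}\qquad\operatorname{tr}M^m\ge1-N\theta-N\zeta\ge7/8.$$

List the eigenvalues $\lambda_1,\lambda_2,\dots$ of $M$ by decreasing modulus. By the Perron–Frobenius theorem, we can take $\lambda_1\in[0,1]$. Weyl's inequality bounds the product of the two largest eigenvalue moduli of a matrix by the product of its two largest singular values. Applied to $M^m$, it gives $|\lambda_i|\le1/(8N)$ for all $i\ge2$.

Hence $\lambda_1\ge\lambda_1^m\ge3/4$, and $\operatorname{tr}M\ge5/8$. This contradicts $\operatorname{tr}M\le\theta$. ∎

### 6.2 Proof of Theorem 4

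The algorithm of Section 5.2 is comparison-based. Take the largest $k$ with $(2\Delta k+1)^\Delta\le K$. Then $k\ge8$ and $\log k=\Omega(\log K)$, so (2) gives the upper bound.

For the lower bound, let $\epsilon=1/n$ and $m=2T+3$. We may assume that $n$ is large and $T\le\log n$. Consider the increasing oriented path on $n$ nodes, with positions measured from its middle. Let $Z_i$ be the triple of values decided by round $T$ at positions $i-1,i,i+1$, with $\bot$ for an undecided node. It has $N=(K+1)^3$ possible values.

Away from the ends, all nodes have the same initial knowledge. So $(Z_i)_{|i|\le m}$ is stationary, and $Z_0$ and $Z_m$ are independent. Let $p$ be the law of $Z_0$, and let $P$ be a transition matrix from $Z_0$ to $Z_1$. If $Z_0=Z_1$, then a node is undecided or an edge is monochromatic. Hence $\sum_ap(a)P(a,a)\le\epsilon$.

For $1\le s<m$, let $\mu$ be the law of $(Z_{-s},Z_0,Z_1)$. By Lemma 3 at position $0$, the law $\mu$ is within $\ell_1$ distance $(N^3+2)\epsilon\le2N^3\epsilon$ of a nonnegative function $\alpha(a,c)\beta(c,b)$. Write this function as $\nu(a,c)Q(c,b)$, with $Q$ stochastic.

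Summing over $b$ shows that $\nu$ is within $2N^3\epsilon$ of the marginal $\mu(a,c)$. So $\mu$ is within $4N^3\epsilon$ of $\mu(a,c)Q(c,b)$. Summing over $a$ then shows that $p(c)Q(c,b)$ is within $4N^3\epsilon$ of $p(c)P(c,b)$. Therefore
$$\sum_{a,c,b}\big|\mu(a,c,b)-\mu(a,c)P(c,b)\big|\le8N^3\epsilon.$$

Thus the joint law $J_s$ of $(Z_0,Z_s)$ satisfies $\|J_{s+1}-J_sP\|_1\le8N^3\epsilon$. Since $J_1(a,b)=p(a)P(a,b)$ and $J_m(a,b)=p(a)p(b)$, we get
$$\sum_{a,b}p(a)\,|P^m(a,b)-p(b)|\le8mN^3\epsilon.$$
Lemma 7 now forces $8mN^3/n>(8N)^{-14m}$. Hence $n<(8N)^{17m}$, that is, $T=\Omega(\log n/\log K)$. ∎

## 7 Conclusion

A node that separates its neighbors can negotiate with each of them independently. An algorithm that leaves it nothing to gain, whatever it prefers, must therefore output a Markov random field. On paths, such a field cannot be both symmetry-breaking and independent at short distances. This raises the complexity of symmetry breaking from $\Theta(\log^* n)$ to $\Theta(\log n)$ for the tasks of Theorem 2. On trees, the range of the preferences determines the complexity between these two extremes.

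Several questions remain open. We do not know whether MIS, maximal matching and $(\Delta+1)$-coloring have fast robust algorithms without auxiliary bits. We also do not know whether Theorem 3 extends to all bounded-degree networks, where a strand may return many times near the same node. Finally, it would be useful to make the vetoes credible, so as to combine robustness with the perfection required in [6], and to handle coalitions.
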